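\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{lemma}[defi]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[defi]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathscr H}
\newcommand{\B}{\mathsf B}
\newcommand{\di}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

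\title{\textsc{\Large\textbf{Sharp Limits on Identifiability from Observables in Mean Field Neural Network Training}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For shallow networks trained by stochastic gradient descent, Descours and Lacour proved a central limit theorem for observables, and a kernel criterion for a quantity of interest to be a differentiable function of them. We determine how accurately a quantity that violates this criterion can still be reconstructed from $k$ nondegenerate observables of the trained network of width $N$, when every measurable reconstruction rule is allowed. The answer depends on the amplitude $N^{-\beta}$ of the exploration noise, although this noise leaves no trace in the central limit theorem for $\beta>3/4$.

If $\beta<1$, or if the initialization has a density, the Delta method holds in total variation and jointly with the fluctuation field, so that no rule improves asymptotically on linear regression. For $1\le\beta<1+\frac1{2k}$, we prove a lower bound of order $N^{-1/2-k(\beta-1)}$ on the error, and construct examples attaining it. For $\beta>1+\frac1{2k}$, exact reconstruction becomes possible. As soon as $\beta>1$, a single scalar observable of class $C^2$ can even determine the whole fluctuation field.
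\end{abstract}

{\footnotesize\textbf{Mathematics Subject Classification (MSC2020):} 68T07, 60F05, 60B12, 62B15.}

\section{Introduction}

We study networks with one hidden layer of $N$ neurons, trained by stochastic gradient descent (SGD) with a Gaussian exploration noise of amplitude $N^{-\beta}$ at each step. Let $\mu^N_t$ be the empirical distribution of the parameters after $\lfloor Nt\rfloor$ steps. Its large-width behavior was described by S.Mei, A.Montanari \& P.-M.Nguyen~\cite{MMN}, by J.Sirignano \& K.Spiliopoulos~\cite{SS} and, in the present setting, by A.Descours, A.Guillin, M.Michel \& B.Nectoux~\cite{DGMN}. For $\beta>1/2$ it converges to a deterministic measure $\bar\mu_t$. For $\beta>3/4$ the fluctuation
\[
\eta^N_t:=\sqrt N(\mu^N_t-\bar\mu_t)
\]
converges in law in the dual $\HH$ of a weighted Sobolev space. The limit $\bar\eta_t$ is Gaussian, as shown by A.Descours, A.Guillin, G.Lacour, M.Michel, B.Nectoux \& P.Stos~\cite{DGLMNS}, and its law does not depend on $\beta$. Throughout the paper, $t>0$ and $\beta>3/4$ are fixed, and Assumptions A1--A4 of Section~\ref{sec:prelim} are in force.

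Recently, A.Descours \& G.Lacour~\cite{DL} obtained two results on observation functionals $\Phi:\HH\to\R^k$. The first is a Delta method: if $\Phi$ is Fr\'echet differentiable, then
\begin{equation}\label{eq:delta}
Y_N:=\sqrt N\big(\Phi(\mu^N_t)-\Phi(\bar\mu_t)\big)\xrightarrow[N\to\infty]{\mathscr L}Y:=D\Phi(\bar\mu_t)\bar\eta_t .
\end{equation}
The second is an identifiability criterion: for $C^1$ maps, and if $D\Phi$ has constant rank, a quantity of interest $Q$ is locally of the form $F\circ\Phi$ with $F\in C^1$ exactly when $\Ker D\Phi\subset\Ker DQ$ on a neighborhood. They propose this inclusion as a test to be run before any reconstruction of $Q$ from $\Phi$.

A failure of this test rules out a smooth identity on an open subset of $\HH$. A trained network, however, is a random measure with $N$ atoms, and a reconstruction rule may be discontinuous and depend on $N$. We therefore ask for the size of
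\[
\mathsf p_N(r):=\sup_F\ \P\Big(\big|Q(\mu^N_t)-F(\Phi(\mu^N_t))\big|\le r\Big),\qquad r\ge0,
\]
where $Q\in C^1(\HH,\R)$ and the supremum runs over all Borel maps $F:\R^k\to\R$. The rule $F$ may thus use full knowledge of the model. Convergence in law gives no upper bound on $\mathsf p_N$, since a vanishing perturbation of $Y_N$ can carry an arbitrary amount of information.

\begin{defi}\label{def:regular}
Let $\Phi\in C^1(\HH,\R^k)$, and let $\varphi_j:=D\Phi_j(\bar\mu_t)\in\HH'$, viewed as a function on the parameter space. We call $\Phi$ \emph{regular} if the two matrices
\[
\Sigma:=\Cov(Y),\qquad \Gamma:=\big(\langle\nabla\varphi_i\cdot\nabla\varphi_j,\bar\mu_t\rangle\big)_{1\le i,j\le k}
\]
are invertible. For $Q\in C^1(\HH,\R)$, we define $\tau\ge0$ by
$\tau^2:=\min_{\lambda\in\R^k}\Var\big(DQ(\bar\mu_t)\bar\eta_t-\lambda\cdot Y\big)$.
\end{defi}

A regular functional has constant rank $k$ near $\bar\mu_t$. If $\mathscr S$ is the support of the law of $\bar\eta_t$, which is a closed subspace of $\HH$, then $\tau=0$ if and only if $\mathscr S\cap\Ker D\Phi(\bar\mu_t)\subset\Ker DQ(\bar\mu_t)$. Thus $\tau>0$ means that the kernel test fails in a direction in which the network actually fluctuates.

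Our first result strengthens \eqref{eq:delta}. Let $\mathcal G$ be the set of Borel functions $h:\R^k\times\HH\to[0,1]$ that are $1$-Lipschitz in the second variable. No regularity is imposed in the first variable.

\begin{thm}[Conditional Delta method]\label{thm:cond}
Let $\Phi$ be regular. Assume that $\beta<1$, or that the initial law $\mu_0$ has a Lebesgue density. Then
\[
\sup_{h\in\mathcal G}\big|\E h(Y_N,\eta^N_t)-\E h(Y,\bar\eta_t)\big|\xrightarrow[N\to\infty]{}0 .
\]
In particular, $Y_N$ converges to $Y$ in total variation.
\end{thm}

\begin{coro}\label{cor:gauss}
Under the assumptions of Theorem~\ref{thm:cond}, for every $Q\in C^1(\HH,\R)$ and $r>0$,
\[
\mathsf p_N\big(rN^{-1/2}\big)\longrightarrow\P(\tau|Z|\le r),\qquad Z\sim\mathcal N(0,1),
\]
and an affine rule attains this limit.
\end{coro}

When $\beta<1$, these statements cover atomic initializations and finite datasets. For weaker noise, we have the following lower bound on the reconstruction error. Set
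\[
\rho:=\tfrac12+k\max(\beta-1,0).
\]

\begin{thm}[Lower bound for arbitrary initializations]\label{thm:lower}
Let $\Phi$ be regular, $\tau>0$ and $\beta<1+\frac1{2k}$. Then $\mathsf p_N(r_N)\to0$ for every sequence $r_N=o(N^{-\rho})$.
\end{thm}

The threshold $\beta=1$, the exponent $\rho$ and the threshold $\beta=1+\frac1{2k}$ are all optimal. We show this for networks in which a fraction of the neurons starts at the origin, namely under the condition
\begin{enumerate}[label=\textbf{(S)}]
\item $d\ge k$, the activation satisfies $\nabla_w\sigma^*(0,x)=0$ for every $x$, and $\supp\mu_0$ is a disjoint union of nonempty compact sets $\mathsf C_0,\dots,\mathsf C_{k+1}$ with $\mathsf C_{k+1}=\{0\}$.
\end{enumerate}
Here $d$ is the number of parameters of a neuron. One may take $\sigma^*(w,x)=\tanh(w_d)\tanh\big(\sum_{l<d}x_l\tanh w_l\big)$ with bounded inputs. The data distribution is arbitrary.

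\begin{thm}[Optimality]\label{thm:opt}
Assume \textbf{\textup{(S)}}. There is a continuous linear $Q:\HH\to\R$ for which the following holds.
\begin{enumerate}[label=(\roman*)]
\item Let $1\le\beta\le1+\frac1{2k}$. For every $\epsilon\in(0,1)$ there is a regular $\Phi:\HH\to\R^k$, with $\tau>0$ independent of $\epsilon$, such that $\liminf_N\mathsf p_N(\epsilon N^{-\rho})\ge1-\epsilon$.
\item Let $\beta>1+\frac1{2k}$. There is a regular linear $\Phi:\HH\to\R^k$ with $\tau>0$ and $\mathsf p_N(0)\to1$.
\item Let $\beta>1$. There are a regular $\Phi\in C^2(\HH,\R)$ and Borel maps $F_N:\R\to\HH$ such that
\begin{equation}\label{eq:complete}
\big\|F_N(\Phi(\mu^N_t))-\eta^N_t\big\|_{\HH}\xrightarrow[N\to\infty]{\P}0 .
\end{equation}
\end{enumerate}
\end{thm}

Under \eqref{eq:complete}, one real number determines every differentiable quantity of interest up to $o_\P(N^{-1/2})$. Taken together, the results give the smallest error that can occur, over all models and all regular $\Phi$, when $\tau>0$.
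\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Noise exponent & Smallest possible reconstruction error\\\hline
$3/4<\beta<1$ & $\tau|Z|N^{-1/2}$, attained by linear regression\\
$\beta=1$ & order $N^{-1/2}$, with a constant that can be arbitrarily small\\
$1<\beta<1+\frac1{2k}$ & order $N^{-1/2-k(\beta-1)}$\\
$\beta>1+\frac1{2k}$ & zero
\end{tabular}
\end{center}

The hypotheses of \cite{DL} would not suffice for our lower bounds. The continuity of $D\Phi$ cannot be dropped, and the invertibility of $\Gamma$ cannot be replaced by a rank condition in $\HH$.

\begin{prop}\label{prop:nec}
\begin{enumerate}[label=(\roman*)]
\item Under the assumptions of Theorem~\ref{thm:cond} with $k=1$, there is an everywhere Fr\'echet differentiable functional that has the same differential at $\bar\mu_t$ as $\Phi$ and satisfies \eqref{eq:complete}.
\item If $\supp\mu_0$ is disconnected, then for every $\beta>3/4$ there is $\Phi\in C^2(\HH,\R)$ with $\Sigma>0$ that satisfies \eqref{eq:complete}.
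\end{enumerate}
\end{prop}

The value $\beta=1$ comes from a comparison of two scales. Replacing one neuron or one batch moves an observable by about $1/N$, so its values may concentrate near a distorted lattice of that mesh. The accumulated exploration noise moves it by about $N^{-\beta}$. For $\beta<1$ the noise fills the gaps of the lattice. For $\beta>1$ each observable has about $N^{\beta-1}$ distinguishable positions in each gap, and these can store information.

Total variation limit theorems go back to Yu.Prokhorov for sums with an absolutely continuous component. For extensions, including nonlinear functionals, we refer to the works by V.Bally \& L.Caramellino~\cite{BC} and by V.Bally, L.Caramellino \& G.Poly~\cite{BCP}, and to the book by Yu.Davydov, M.Lifshits \& N.Smorodina~\cite{DLS}. Conditional limit theorems for sums can be found in the work by L.Holst~\cite{Holst}. For Newtonian mean field systems with a smooth positive density, M.Duerinckx \& P.-E.Jabin~\cite{DJ} recently identified the limit of the $N$-particle likelihood ratio. These results rely on a density or on an exactly additive structure. In Theorems~\ref{thm:cond} and~\ref{thm:lower}, all the randomness that survives in the limit may be discrete, and the linearization error, which is only $o_\P(N^{-1/2})$, may be far larger than the smoothing $N^{-\beta}$. We therefore linearize the \emph{increments} of the observable along monotone paths of replacements. To our knowledge, no lower bound for measurable reconstruction rules was known for this model.

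Several ingredients are borrowed. Conditioning on all but finitely many directions is the stratification method of \cite{DLS}. Fair coins are extracted from general laws in the spirit of M.Aizenman, F.Germinet, A.Klein \& S.Warzel~\cite{AGKW}, and they are ordered along a random chain as in the argument of D.Lubell~\cite{Lubell}. The examples use the principle of nonlinear modulation described by C.Shannon~\cite{Shannon}. The contrast between discrete and continuous signals in weak noise is studied by Y.Wu \& S.Verd\'u~\cite{WV}.

\begin{ex}
Let $\Phi$ consist of the outputs of the network at inputs $x_1,\dots,x_k$, and let $Q$ be its output at a further input $x_0$. Then $\Gamma$ is the neural tangent kernel matrix at time $t$. Suppose that $\mu_0$ has a density, and that $1,\sigma^*(\cdot,x_0),\dots,\sigma^*(\cdot,x_k)$ are real analytic and linearly independent. Since $\bar\mu_t$ has a density and a nonzero analytic function vanishes on a null set, $\Gamma$ is invertible. By Lemma~\ref{lem:var}(c) below, $\Phi$ is regular and $\tau>0$. Hence, for every $\beta>3/4$, no processing of the $k$ outputs predicts the new one asymptotically better than linear regression does, even if they are known with infinite precision.\hfill$\diamond$
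\end{ex}

Section~\ref{sec:dyn} describes the dynamics. Section~\ref{sec:prelim} states the assumptions and the known results that we use. The proofs are given in Section~\ref{sec:proofs}, and Appendix~\ref{app} contains two auxiliary lemmas.

\section{Mean-field dynamics of the network}\label{sec:dyn}

Let $\pi$ be the law of a datum $(x,y)\in\mathcal X\times\mathcal Y$, where $\mathcal X$ is a subset of a Euclidean space and $\mathcal Y\subset\R$. Let $\sigma^*:\R^d\times\mathcal X\to\R$ be the activation, and write $\sigma_x:=\sigma^*(\cdot,x)$. At step $n$, the weights $W^1_n,\dots,W^N_n$ have empirical measure $\nu_n$, and the network outputs $\langle\sigma_x,\nu_n\rangle$. If $\pi_n$ is the empirical measure of the $n$-th batch and $\alpha>0$ is the learning rate, the weights evolve by
\begin{equation}\label{eq:sgd}\tag{SGD}
W^i_{n+1}=W^i_n+\frac\alpha N\int\big(y-\langle\sigma_x,\nu_n\rangle\big)\nabla\sigma_x(W^i_n)\,\di\pi_n(x,y)+\frac{\ve^i_n}{N^\beta}.
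\end{equation}
We set $T:=\lfloor Nt\rfloor$, so that $\mu^N_t=\nu_T$. The mean field limit is the solution, starting from $\mu_0$, of
\[
\partial_s\bar\mu_s+\operatorname{div}(\mathsf v_s\bar\mu_s)=0,\qquad \mathsf v_s:=\alpha\E_\pi[\mathsf r_s\nabla\sigma_x],\qquad\mathsf r_s(x,y):=y-\langle\sigma_x,\bar\mu_s\rangle .
\]
The flow $X_s$ of $\mathsf v_s$ consists of smooth diffeomorphisms, and $\bar\mu_s$ is the image of $\mu_0$ under $X_s$.

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional framework}

Let $\mathcal H^{J,j}$ be the completion of $C^\infty_c(\R^d)$ for the norm given by
\[
\|f\|^2=\sum_{|l|\le J}\int\frac{|D^lf(w)|^2}{1+|w|^{2j}}\,\di w .
\]
As in \cite{DGMN,DL}, we fix $J_0\ge4\lceil d/2\rceil+8$ and $j_0=\lceil d/2\rceil+2$. We let $\HH$ be the dual of $\HH':=\mathcal H^{J_0-1,j_0}$, and denote its norm by $\|\cdot\|$. Restriction to any closed ball maps $\HH'$ continuously into $C^2$. Hence $w\mapsto\delta_w$ is of class $C^1$ from $\R^d$ to $\HH$. Moreover, $\|\mu-\nu\|\le C\,\mathsf W_1(\mu,\nu)$ for probability measures on a fixed ball, where $\mathsf W_1$ is the Wasserstein distance.

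We write $\tv(U,V):=\sup_E|\P(U\in E)-\P(V\in E)|$. The letters $Z,Z'$ denote standard Gaussian vectors of the appropriate dimension, independent of each other and of everything else.

\subsection{Assumptions and known results}

We use the assumptions of \cite{DL}, with a constant batch size $b\ge1$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item The batches are i.i.d.\ with law $\pi^{\otimes b}$, and $y$ has a finite moment of order $16(4\lceil d/2\rceil+6)$.
\item The activation $\sigma^*$ belongs to $C^\infty_b(\R^d\times\mathcal X)$.
\item The $W^i_0$ are i.i.d.\ with a compactly supported law $\mu_0$.
\item The $\ve^i_n$ are i.i.d.\ with law $\mathcal N(0,I_d)$. The noise, the batches and the initial weights are independent.
\end{enumerate}
We fix a closed ball $\B$, centered at the origin, whose interior contains $\supp\mu_0$. The next statement gathers \cite[Theorem~2]{DGMN} and \cite[Theorems~3 and~4]{DGLMNS}, in the mini-batch form recalled in \cite[Section~3]{DL}.

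\begin{thm}\label{thm:known}
The sequence $\eta^N_t$ converges in law in $\HH$ to a centered Gaussian vector $\bar\eta_t$. For $\varphi\in C^\infty_b(\R^d)$, the problem
\begin{equation}\label{eq:back}
\partial_sf+\mathsf v_s\cdot\nabla f=\alpha\E_\pi\big[\langle\nabla f(s)\cdot\nabla\sigma_x,\bar\mu_s\rangle\,\sigma_x\big],\qquad f(t)=\varphi,
\end{equation}
has a unique solution $f\in C^1([0,t],\mathcal H^{J_0,j_0})$, and
\[
\Var\langle\varphi,\bar\eta_t\rangle=\Var_{\mu_0}f(0)+\frac{\alpha^2}b\int_0^t\Var_\pi\big(\mathsf r_s\langle\nabla f(s)\cdot\nabla\sigma_x,\bar\mu_s\rangle\big)\,\di s .
\]
\end{thm}

We need the variance for every $\varphi\in\HH'$, an extension left aside in \cite{DL}. Let $P^\varphi$ solve the linear differential equation in $C(\B,\R^d)$
\begin{equation}\label{eq:adj}
-\partial_sP^\varphi_s=\alpha\E_\pi\big[\mathsf r_s\nabla^2\sigma_x(X_s)P^\varphi_s-\gamma^\varphi_s(x)\nabla\sigma_x(X_s)\big],\qquad P^\varphi_t=(\nabla\varphi)\circ X_t,
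\end{equation}
where $\gamma^\varphi_s(x):=\langle P^\varphi_s\cdot\nabla\sigma_x(X_s),\mu_0\rangle$. For $w\in\B$ and a batch $B$, set
\[
u^\varphi(w):=\int_0^1P^\varphi_0(\theta w)\cdot w\,\di\theta,\qquad a^\varphi(s,B):=\frac\alpha b\sum_{(x,y)\in B}\mathsf r_s(x,y)\gamma^\varphi_s(x).
\]

\begin{lemma}\label{lem:var}
Let $\varphi\in\HH'$.
\begin{enumerate}[label=(\alph*)]
\item We have $\nabla u^\varphi=P^\varphi_0$ and $\Var\langle\varphi,\bar\eta_t\rangle=\Var_{\mu_0}u^\varphi+\int_0^t\Var_{\pi^{\otimes b}}a^\varphi(s,\cdot)\,\di s$.
\item If $P^\varphi_s$ vanishes $\mu_0$-a.e.\ for one $s\in[0,t]$, it does so for all $s\in[0,t]$.
\item If $\mu_0$ has a density and $\Var\langle\varphi,\bar\eta_t\rangle=0$, then $\bar\mu_t$-a.e.\ $\varphi$ is constant and $\nabla\varphi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\varphi\in C^\infty_c$, taking the gradient of \eqref{eq:back} shows that $(\nabla f(s))\circ X_s$ solves \eqref{eq:adj}. It thus equals $P^\varphi_s$, and (a) follows from Theorem~\ref{thm:known}. By Gronwall's lemma, $\varphi\mapsto P^\varphi$ is continuous from $\HH'$ to $C([0,t]\times\B,\R^d)$. Since $\E\|\bar\eta_t\|^2<\infty$, (a) extends by density. Assertion (b) holds because \eqref{eq:adj} is also a linear equation with bounded coefficients in $L^2(\mu_0,\R^d)$.

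In (c), $u^\varphi$ is $\mu_0$-a.e.\ constant. The gradient of a $C^1$ function vanishes Lebesgue-a.e.\ on a level set, so $P^\varphi_0=0$ $\mu_0$-a.e. By (b), $\nabla\varphi=0$ $\bar\mu_t$-a.e.\ and $\gamma^\varphi=0$. Then \eqref{eq:adj} shows that $(DX_s)^{\top}P^\varphi_s$ does not depend on $s$. Hence $\varphi\circ X_t-u^\varphi$ is constant on $\B$.
\end{proof}

For a regular $\Phi$, assertion (b) shows that all the matrices
\[
\Gamma_s:=\big(\langle P^{\varphi_i}_s\cdot P^{\varphi_j}_s,\mu_0\rangle\big)_{1\le i,j\le k},\qquad s\in[0,t],
\]
are positive definite, since $\Gamma_t=\Gamma$.

\section{Proofs of the results}\label{sec:proofs}

We first compute the response of an observable to a change in the input of the algorithm. We then isolate a lattice variable and a smoothing variable in this input. Both lower bounds follow from this decomposition. The examples come last.

\subsection{Response to a change of input}

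An \emph{input} $\omega$ consists of initial weights $w_1,\dots,w_N\in\B$, finitely supported probability measures $(\pi_n)_{n<T}$ on $\mathcal X\times\mathcal Y$, and vectors $(\ve^i_n)_{n<T,\,i\le N}$. It determines a trajectory through \eqref{eq:sgd}. With $\Pi:=\frac1N\sum_{n<T}\delta_{n/N}\otimes\pi_n$, we define its \emph{defect} by
\[
\mathsf d(\omega):=\mathsf W_1(\nu_0,\mu_0)+d_{\rm BL}(\Pi,\di s\otimes\pi)+\Big|\int y^2\di\Pi-t\,\E_\pi y^2\Big|+N^{-\beta}\max_{i,\,n\le T}\Big|\sum_{l<n}\ve^i_l\Big|,
\]
where $d_{\rm BL}$ is the bounded Lipschitz distance between finite measures on $[0,t]\times\mathcal X\times\mathcal Y$. The defect of the random input of \eqref{eq:sgd} tends to $0$ in probability. This follows from the law of large numbers for the first three terms. For the last one, it follows from the Gaussian maximal inequality and a union bound, since $\beta>1/2$.

In the next lemma, which is deterministic, $\nabla_{W^i_n}$ is the derivative with respect to $W^i_n$ when the iteration is restarted at step $n$.

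\begin{lemma}\label{lem:resp}
Let $\Theta\in C^1(\HH,\R)$, $\varphi:=D\Theta(\bar\mu_t)$ and $p^i_n:=N\nabla_{W^i_n}\Theta(\nu_T)$. Along every sequence of inputs with $N\to\infty$ and $\mathsf d(\omega)\to0$, we have $\nu_T\to\bar\mu_t$ in $\HH$ and
\[
\max_{i,\,n\le T}\Big(|W^i_n-X_{n/N}(w_i)|+|p^i_n-P^\varphi_{n/N}(w_i)|\Big)\longrightarrow0 .
\]
Moreover, $N\|\nabla_{W^i_n}\nu_T\|\le C$ whenever $\mathsf d(\omega)\le1$, with $C$ independent of $N$, $i$, $n$ and $\omega$.
\end{lemma}

\begin{proof}
Set $\mathsf y_n:=\int(1+|y|)\,\di\pi_n$. If $\mathsf d(\omega)\le1$, then $\frac1N\sum_n\mathsf y_n\le C$, and all the weights stay in a fixed ball.

\textit{First step - Averaging.} If $H(s,w,x,y)$ is continuous and $|H|\le C(1+|y|)$, then
\begin{equation}\label{eq:avg}
\sup_{w\in\B,\ n\le T}\Big|\frac1N\sum_{l<n}\int H(l/N,w,\cdot)\,\di\pi_l-\int_0^{n/N}\E_\pi H(s,w,\cdot)\,\di s\Big|\longrightarrow0 .
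\end{equation}
Indeed, by compactness it suffices to consider sequences $w_N\to w$ and $n_N/N\to s_0$. The functions $\mathbf 1_{s<n_N/N}H(s,w_N,x,y)$ then converge continuously outside the null set $\{s=s_0\}$. They are uniformly integrable, since $\int y^2\di\Pi$ is bounded. So \eqref{eq:avg} follows from the weak convergence of $\Pi$.

\textit{Second step - Forward equation.} Let $\Delta_n:=\max_i|W^i_n-X_{n/N}(w_i)|$. Then $\mathsf W_1(\nu_n,\bar\mu_{n/N})\le\Delta_n+o(1)$. Applying \eqref{eq:avg} to $H=\mathsf r_s\nabla\sigma_x(X_s(w))$ and comparing with \eqref{eq:sgd}, we obtain
\[
\Delta_n\le o(1)+\frac CN\sum_{l<n}\mathsf y_l\Delta_l .
\]
The discrete Gronwall lemma gives $\max_n\Delta_n\to0$, and hence $\nu_T\to\bar\mu_t$ in $\HH$.

\textit{Third step - Backward equation.} The chain rule gives $p^i_T=\nabla[D\Theta(\nu_T)](W^i_T)$ and
\begin{equation}\label{eq:bp}
p^i_n=p^i_{n+1}+\frac\alpha N\int\Big[\big(y-\langle\sigma_x,\nu_n\rangle\big)\nabla^2\sigma_x(W^i_n)p^i_{n+1}-\gamma^N_n(x)\nabla\sigma_x(W^i_n)\Big]\di\pi_n,
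\end{equation}
where $\gamma^N_n(x):=\frac1N\sum_jp^j_{n+1}\cdot\nabla\sigma_x(W^j_n)$. By Gronwall's lemma, $\max_{i,n}|p^i_n|\le C\max_i|p^i_T|$. Applied to all linear $\Theta$ of norm one, this proves the last assertion.

Let $\Delta'_n:=\max_i|p^i_n-P^\varphi_{n/N}(w_i)|$. Since $D\Theta$ is continuous, $\Delta'_T\to0$. The functions $P^\varphi_s\cdot\nabla\sigma_x(X_s)$ are bounded and equicontinuous on $\B$, and $\nu_0\to\mu_0$. Therefore
\begin{equation}\label{eq:gam}
\sup_x|\gamma^N_n(x)-\gamma^\varphi_{n/N}(x)|\le C\Delta'_{n+1}+o(1),
\end{equation}
uniformly in $n$. Thus the integrand of \eqref{eq:bp} differs from that of \eqref{eq:adj}, taken at $(n/N,w_i)$, by at most $C(1+|y|)(\Delta'_{n+1}+o(1))$. Applying \eqref{eq:avg} to the latter, we get $\Delta'_n\le o(1)+\frac CN\sum_{n\le l<T}\mathsf y_l\Delta'_{l+1}$. Gronwall's lemma concludes the proof.
\end{proof}

\subsection{A lattice variable and a smoothing variable}

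Smoothing has two possible sources. In setting (N) it comes from the exploration noise. In setting (D), which is available when $\mu_0$ has a density, it comes from finitely many initial weights.

\begin{prop}\label{prop:rep}
Let $\Phi$ be regular. Let $\Theta\in C^1(\HH,\R^\kappa)$ have $\Phi$ as its first $k$ components, and assume that $\Cov(D\Theta(\bar\mu_t)\bar\eta_t)$ is invertible. In each setting there are an invertible $\kappa\times\kappa$ matrix $A$, a positive definite $k\times k$ matrix $\Lambda$ and a constant $C$ with the following property.

For every $\delta\in(0,1)$ there is $c\in(0,\delta^2)$ such that, for large $N$, the input of \eqref{eq:sgd} can be realized as a function of three independent variables $\mathsf R,S,G$, where:
\begin{itemize}
\item $S\in\Z^\kappa$ has independent coordinates, and $S_j+2M\sim\mathrm{Bin}(4M,\frac12)$ with $M=\lfloor cN\rfloor$;
\item in \textup{(N)}, $G\sim\mathcal N(0,I_k)$, and we set $L=N^{1-\beta}$ and $v_0=0$;
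\item in \textup{(D)}, $G\sim\mu_0^{\otimes m}$ and $L=\sqrt m\ge1/\delta$, where $m$ and $v_0\in\R^k$ do not depend on $N$.
\end{itemize}
For fixed $\mathsf R$, let $\nu(z,g)$ be the value of $\mu^N_t$ when $(S,G)=(z,g)$. Set $\Psi(z,g):=N\Theta(\nu(z,g))$ and $\psi(z):=\Psi(z,0)$, and let $\Psi^\Phi,\psi^\Phi$ be their first $k$ components. There are $\mathsf R$-measurable events $\mathcal E_N$ with $\P(\mathcal E_N)\to1$ on which
\begin{gather}
|\psi(z)-\psi(z')-A(z-z')|\le\delta|z-z'|,\label{eq:lat}\\
\|\nu(z,g)-\bar\mu_t\|=o(1),\quad \|\nu(z,0)-\nu(0,0)\|\le\frac{C|z|}N,\quad \|\nu(z,g)-\nu(z,0)\|\le\frac{CL|g|}N,\label{eq:small}\\
\tv\big(\Psi^\Phi(z,G),\ \psi^\Phi(z)+v_0+L\Lambda^{1/2}Z\big)\le\begin{cases}o(1)&\text{in \textup{(N)}},\\ \delta+o(1)&\text{in \textup{(D)}}.\end{cases}\label{eq:smooth}
\end{gather}
These bounds are uniform over $\mathcal E_N$, over $z,z'\in\mathcal Z_N:=\Z^\kappa\cap[-N^{2/3},N^{2/3}]^\kappa$, and over $|g|\le\log N$, with $g\in\B^m$ in \textup{(D)}. In \eqref{eq:smooth}, $\mathsf R$ is frozen.
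\end{prop}

\begin{proof}
Let $u$ and $a$ be the $\R^\kappa$-valued functions whose components are $u^\varphi$ and $a^\varphi$ for $\varphi=D\Theta_j(\bar\mu_t)$.

\textit{First step - The variable $S$.} Consider the vectors
\[
u(w')-u(w)\quad(w,w'\in\supp\mu_0),\qquad a(s,B')-a(s,B)\quad(0<s<t,\ B,B'\in\supp\pi^{\otimes b}).
\]
By Lemma~\ref{lem:var}(a), a vector orthogonal to all of them lies in the kernel of $\Cov(D\Theta(\bar\mu_t)\bar\eta_t)$. We may therefore choose a basis $A_1,\dots,A_\kappa$ of $\R^\kappa$ among them. These are the columns of $A$.

Fix $\delta$. Each $A_j$ comes from a pair of weights, or from a pair of batches and a time. Choose neighborhoods $U_j,U'_j$ of the two members of the pair, and in the second case an interval $J_j$ around the time, so small that all the corresponding differences lie within $\delta/(2\sqrt\kappa)$ of $A_j$. We take them inside $\B$ for weights, and inside a bounded set independent of $\delta$ for batches. Next choose disjoint index sets $I_j$ with $\liminf|I_j|/N>0$. They consist of neurons $i>N/2$ in the first case, and of steps $n<T$ with $n/N\in J_j$ in the second.

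The variables indexed by $I_j$ are i.i.d.\ with a law $\mathsf m$, equal to $\mu_0$ or $\pi^{\otimes b}$. With $q_j:=\min(\mathsf m(U_j),\mathsf m(U'_j))>0$, we have
\[
\mathsf m\ge q_j\big(\tfrac12\mathsf m(\cdot\mid U_j)+\tfrac12\mathsf m(\cdot\mid U'_j)\big).
\]
So each of them can be sampled as follows. With probability $q_j$ the index is declared active; two candidates are then drawn from $\mathsf m(\cdot\mid U_j)$ and $\mathsf m(\cdot\mid U'_j)$, and a fair coin selects one. Otherwise the variable is drawn from the residual law.

For small $c\in(0,\delta^2)$, each $I_j$ contains at least $4M$ active indices with probability tending to one. On this event, put the first $4M$ of them in a uniformly random order. Select the second candidate for the first $2M+S_j$ indices in that order, and the first candidate for the others. This produces independent fair coins. On the complementary event, toss the coins directly and ignore $S$. Increasing $S_j$ by one now replaces a single element of $U_j$ by an element of $U'_j$.

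\textit{Second step - The variable $G$.} In (N), define vectors $e_1,\dots,e_k$ in the noise space $(\R^d)^{NT}$ by
\[
(e_j)^i_n:=N^{-1}P^{\varphi_j}_{(n+1)/N}(W^i_0)\,\mathbf 1_{i\le N/2}.
\]
They do not involve the variables of the first step. By the law of large numbers, their Gram matrix $\Lambda_N$ converges in probability to the positive definite matrix $\Lambda:=\frac12\int_0^t\Gamma_s\,\di s$. When $\Lambda_N$ is invertible, we realize the noise as
\[
\ve=\ve^\perp+\sum_{j\le k}(\Lambda_N^{-1/2}G)_j\,e_j,
\]
where $\ve^\perp$ is a standard Gaussian vector of the orthogonal complement of the $e_j$. Otherwise we sample $\ve$ directly and ignore $G$.

In (D), let $G:=(W^1_0,\dots,W^m_0)$. Write $u^\Phi$ for the first $k$ components of $u$, and set $\mathsf U_m(g):=\sum_{i\le m}u^\Phi(g_i)$. As $m\to\infty$, the matrix $\frac1mD\mathsf U_m(G)D\mathsf U_m(G)^\top$ converges in probability to $\Gamma_0$. Thus $D\mathsf U_m(G)$ has rank $k$ with probability tending to one. By Lemma~\ref{lem:tv}(b), $\mathsf U_m(G)$ has a nonzero absolutely continuous component for large $m$. In particular $\Lambda:=\Cov_{\mu_0}(u^\Phi)$ is invertible. By Lemma~\ref{lem:tv}(c), we can fix $m\ge\delta^{-2}$ such that, with $v_0:=m\langle u^\Phi,\mu_0\rangle$,
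\begin{equation}\label{eq:m}
\P\big(\operatorname{rk}D\mathsf U_m(G)<k\big)+\tv\big(\mathsf U_m(G),\,v_0+\sqrt m\,\Lambda^{1/2}Z\big)\le\delta .
\end{equation}
In both settings, $\mathsf R$ collects all the randomness other than $S$ and $G$.

\textit{Third step - The event $\mathcal E_N$.} Consider the inputs associated with all the admissible $(z,g)$. Add those obtained by linear interpolation between two neighboring values of $z$, that is, interpolation of one initial weight or of one measure $\pi_n$. Along one such segment the defect varies by at most $C/N$. A change of $g$ modifies it by at most $Cm/N$ in (D), and by at most $CN^{-\beta}\log N$ in (N) when $\Lambda_N$ is close to $\Lambda$. So the defect varies by $o(1)$ over the whole family.

The actual input belongs to this family with probability tending to one. Hence the supremum of the defect over the family, which is $\mathsf R$-measurable, tends to zero in probability. We let $\mathcal E_N$ be the event that there are enough active indices, that this supremum is at most $\epsilon_N$, and in (N) that $|\Lambda_N-\Lambda|\le\epsilon_N$. If $\epsilon_N\to0$ slowly enough, then $\P(\mathcal E_N)\to1$. On $\mathcal E_N$, Lemma~\ref{lem:resp} applies uniformly to the family.

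\textit{Fourth step - The estimates.} Suppose that an initial weight moves from $w$ to $w'$. Integrating $p^i_0=\nabla u(w_i)+o(1)$ along the segment shows that $\Psi$ changes by $u(w')-u(w)+o(1)$. Suppose next that the batch at step $n$ moves from $B$ to $B'$, with empirical measures $\pi_B$ and $\pi_{B'}$. By \eqref{eq:gam}, applied to each component of $\Theta$, the derivative of $\Psi$ along the segment is
\[
\alpha\int\big(y-\langle\sigma_x,\nu_n\rangle\big)\gamma^N_n(x)\,\di(\pi_{B'}-\pi_B)=a(n/N,B')-a(n/N,B)+o(1).
\]
Thus, for large $N$, every increment of $\psi$ in the $j$-th direction lies within $\delta/\sqrt\kappa$ of $A_j$. Summing along a shortest lattice path gives \eqref{eq:lat}. The first bound in \eqref{eq:small} is part of Lemma~\ref{lem:resp}. The other two follow from $N\|\nabla_{W^i_n}\nu_T\|\le C$ and the chain rule, using $\sum_{i,n}|(e_j)^i_n|\le CN$ in (N).

In (N), for $j,l\le k$, the derivative of $\Psi_l$ when the noise moves in the direction $e_j$ is
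\[
N^{-\beta}\sum_{i,n}\big(P^{\varphi_l}_{(n+1)/N}(W^i_0)+o(1)\big)\cdot(e_j)^i_n=L\big(\Lambda_{lj}+o(1)\big).
\]
Hence $D_g\Psi^\Phi=L(\Lambda^{1/2}+o(1))$. The map $g\mapsto L^{-1}\Lambda^{-1/2}(\Psi^\Phi(z,g)-\psi^\Phi(z))-g$ therefore vanishes at $0$ and is $o(1)$-Lipschitz on $\{|g|\le\log N\}$. We extend it to $\R^k$ by Kirszbraun's theorem, and Lemma~\ref{lem:tv}(a) gives \eqref{eq:smooth}.

In (D), Lemma~\ref{lem:resp} shows that $\Psi^\Phi(z,\cdot)-\psi^\Phi(z)\to\mathsf U_m$ in $C^1(\B^m)$, uniformly in $z$ and on $\mathcal E_N$. Then \eqref{eq:smooth} follows from Lemma~\ref{lem:tv}(b) and \eqref{eq:m}.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fix $\delta\in(0,1)$. We apply Proposition~\ref{prop:rep} to $\Theta=\Phi$, in setting (N) if $\beta<1$ and in setting (D) otherwise. In both cases $1/\delta\le L\le N^{1/4}$ for large $N$. The constants $C$ below do not depend on $\delta$.

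\textit{First step - The law of $Y_N$ given $\mathsf R$.} Freeze $\mathsf R$ in $\mathcal E_N$. By \eqref{eq:lat} and Kirszbraun's theorem, $\psi$ agrees on $\mathcal Z_N$ with a map $\tilde\psi(z)=\psi(0)+Az+E(z)$, where $E$ is $\delta$-Lipschitz on $\R^k$ and $E(0)=0$. Let $\xi:=v_0+L\Lambda^{1/2}Z$, and let $U$ be an independent uniform variable on $[-\frac12,\frac12]^k$. We claim that consecutive terms of the list
\[
\Psi(S,G),\quad\tilde\psi(S)+\xi,\quad\tilde\psi(S+U)+\xi,\quad\tilde\psi(\sqrt{cN}Z')+\xi,\quad\psi(0)+\sqrt{cN}AZ'+\xi,\quad\psi(0)+\sqrt{cN}AZ'
\]
are within $C\delta+o(1)$ in total variation. The five comparisons are justified as follows.
\begin{enumerate}[label=\arabic*.]
\item We use \eqref{eq:smooth} and $\P(S\in\mathcal Z_N)\to1$.
\item Given $(S,U)$, the two laws are translates of the law of $\xi$ by vectors at distance at most $C$. This costs $C/L\le C\delta$.
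\item The de Moivre--Laplace local limit theorem and Scheff\'e's lemma give $\tv(S+U,\sqrt{cN}Z')\to0$.
\item We apply Lemma~\ref{lem:tv}(a) to the $C\delta$-Lipschitz map $(cN)^{-1/2}A^{-1}E(\sqrt{cN}\,\cdot)$.
\item Given $\xi$, the cost is at most $C|\xi|/\sqrt{cN}$, whose expectation tends to zero.
\end{enumerate}
Hence the conditional law of $Y_N$ is within $C\delta+o(1)$ of a Gaussian law with covariance $cAA^\top$.

\textit{Second step - Insensitivity to small shifts.} The variable $\hat\eta:=\sqrt N(\nu(0,0)-\bar\mu_t)$ is $\mathsf R$-measurable. By \eqref{eq:small},
\[
\E\big[1\wedge\|\eta^N_t-\hat\eta\|\big]\le C\sqrt c+o(1)\le C\delta+o(1).
\]
We replace $\eta^N_t$ by $\hat\eta$, condition on $\mathsf R$ and use the first step. This gives, uniformly in $h\in\mathcal G$ and $v\in\R^k$,
\begin{equation}\label{eq:shift}
\big|\E h(Y_N+v,\eta^N_t)-\E h(Y_N,\eta^N_t)\big|\le C\delta+C|v|/\sqrt c+o(1).
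\end{equation}
For the limit, write $\bar\eta_t=\mathcal KY+\eta^\perp$, with $\mathcal K$ linear and $\eta^\perp$ independent of $Y$. Since $h$ is Lipschitz in its second variable and $\Sigma$ is invertible,
\begin{equation}\label{eq:shift2}
\E h(Y+v,\bar\eta_t)=\E h\big(Y+v,\mathcal K(Y+v)+\eta^\perp\big)+O(|v|)=\E h(Y,\bar\eta_t)+O(|v|).
\end{equation}

\textit{Third step - Conclusion.} For fixed $r>0$, the functions $h_r(v,\eta):=\E h(v+rZ,\eta)$, $h\in\mathcal G$, are uniformly bounded and uniformly Lipschitz in both variables. Since $Y_N=D\Phi(\bar\mu_t)\eta^N_t+o_\P(1)$, the pair $(Y_N,\eta^N_t)$ converges in law to $(Y,\bar\eta_t)$, and so it converges in the bounded Lipschitz distance. Thus $\E h_r(Y_N,\eta^N_t)\to\E h_r(Y,\bar\eta_t)$ uniformly in $h$. By \eqref{eq:shift} and \eqref{eq:shift2}, the upper limit of the supremum in the theorem is at most $C\delta+Cr/\sqrt c$. We let $r\to0$ and then $\delta\to0$.
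\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $q:=DQ(\bar\mu_t)$. We may write $\langle q,\bar\eta_t\rangle=\lambda\cdot Y+\tau Z$ with $Z$ independent of $Y$. The affine rule $F(v)=Q(\bar\mu_t)+\lambda\cdot(v-\Phi(\bar\mu_t))$ attains the claimed limit.

Conversely, after multiplication by $\sqrt N$, the error of any rule has the form $\langle q,\eta^N_t\rangle-F_N(Y_N)+o_\P(1)$, with a remainder that does not depend on the rule. Let $\epsilon>0$ and let $\chi$ be Lipschitz with $\mathbf 1_{[-r,r]}\le\chi\le\mathbf 1_{[-r-\epsilon,r+\epsilon]}$. A fixed multiple of $(v,\eta)\mapsto\chi(\langle q,\eta\rangle-F_N(v))$ belongs to $\mathcal G$. Theorem~\ref{thm:cond} gives
\[
\limsup_N\mathsf p_N(rN^{-1/2})\le\sup_F\P\big(|\tau Z-F(Y)|\le r+\epsilon\big)=\P(\tau|Z|\le r+\epsilon),
\]
and we let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
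For $\beta<1$ this follows from Corollary~\ref{cor:gauss}, so let $\beta\ge1$. The limiting covariance of $\Theta:=(\Phi,Q)$ has determinant $\tau^2\det\Sigma>0$. We apply Proposition~\ref{prop:rep} in setting (N), with $\kappa=k+1$ and a fixed $\delta\le1/(2\|A^{-1}\|)$. Now $L\le1$. We freeze $\mathsf R$ in $\mathcal E_N$, and write $\Psi^Q,\psi^Q$ for the last components of $\Psi,\psi$. By \eqref{eq:lat}, by \eqref{eq:small}, and because $Q$ is Lipschitz near $\bar\mu_t$,
\begin{equation}\label{eq:sep}
\delta|z-z'|\le|\psi(z)-\psi(z')|\le C|z-z'|,\qquad|\Psi^Q(z,g)-\psi^Q(z)|\le C|g| .
\end{equation}
After rescaling the rule, we have to bound
\[
\mathsf p:=\P\big(|\Psi^Q(S,G)-F(\Psi^\Phi(S,G))|\le Nr_N\big)
\]
uniformly in $F$. Fix $K\ge1$ and set $\Delta:=Nr_N+CK$. We discard the events $|S|>K\sqrt N$ and $|G|>K$, replace $\Psi^Q$ by $\psi^Q$ using \eqref{eq:sep}, and apply \eqref{eq:smooth}. We then discard the event $|Z|>K$. This gives
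\[
\mathsf p\le\frac C{K^2}+o(1)+\sum_{|z|\le K\sqrt N}\P(S=z)\,\P\Big(|Z|\le K,\ \big|\psi^Q(z)-F\big(\psi^\Phi(z)+L\Lambda^{1/2}Z\big)\big|\le\Delta\Big).
\]
We have $\P(S=z)\le CN^{-(k+1)/2}$, and the density of $L\Lambda^{1/2}Z$ is at most $CL^{-k}$. So the sum is at most
\[
CN^{-(k+1)/2}L^{-k}\int_{\R^k}\#\Big\{z:\ |z|\le K\sqrt N,\ |\psi^\Phi(z)-v|\le CK,\ |\psi^Q(z)-F(v)|\le\Delta\Big\}\,\di v .
\]
By \eqref{eq:sep}, the points $\psi(z)$ are $\delta$-separated in $\R^{k+1}$, so the integrand is at most $C_K(1+Nr_N)$. It vanishes outside a ball of radius $C_K\sqrt N$. Since $L^{-k}=N^{\rho-1/2}$, we conclude that
\[
\mathsf p_N(r_N)\le CK^{-2}+o(1)+C_K\big(N^{\rho-1}+N^\rho r_N\big).
\]
The assumption $\beta<1+\frac1{2k}$ means that $\rho<1$. We let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Here $\beta\ge1$ and $L:=N^{1-\beta}\le1$.

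\textit{Preliminary step - Observables close to a lattice.} By (S), $X_t(0)=0$. The compact sets $X_t(\mathsf C_j)$ are disjoint. Choose $\chi_j\in C^\infty_c(\R^d)$ equal to $1$ near $X_t(\mathsf C_j)$ and to $0$ near the other sets. Let
\[
n_j:=\#\{i:W^i_0\in\mathsf C_j\},\qquad I:=\{i:W^i_0=0\},\qquad V_n:=\sum_{i\in I}W^i_n .
\]
For $\lambda>0$, set $\varphi_j(w):=\chi_j(w)+\lambda w_j\chi_{k+1}(w)$ for $1\le j\le k$, and $Q:=\langle\chi_0,\cdot\rangle$. By Lemma~\ref{lem:resp}, with probability tending to one,
\begin{equation}\label{eq:count}
NQ(\mu^N_t)=n_0,\qquad N\langle\varphi_j,\mu^N_t\rangle=n_j+\lambda(V_T)_j .
\end{equation}

We claim that $V_T=O_\P(L)$. The drift in \eqref{eq:sgd} has the form $\frac1N\mathsf b_n(W^i_n)$, where the field $\mathsf b_n$ is common to all neurons. It satisfies $\mathsf b_n(0)=0$ and $|D\mathsf b_n|+|D^2\mathsf b_n|\le C\mathsf y_n$, with $\frac1N\sum_n\mathsf y_n=O_\P(1)$. Gronwall's lemma and Doob's inequality give
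\[
\sum_{i\in I}\max_{n\le T}|W^i_n|^2\le O_\P(1)\,N^{-2\beta}\sum_{i\in I}\max_{n\le T}\Big|\sum_{l<n}\ve^i_l\Big|^2=O_\P(L^2).
\]
Now sum \eqref{eq:sgd} over $i\in I$ and expand $\mathsf b_n$ to first order at $0$. The partial sums of the noise are $O_\P(N^{-\beta}\sqrt{NT})=O_\P(L)$, uniformly in $n$. Therefore
\[
|V_n|\le\frac CN\sum_{l<n}\mathsf y_l|V_l|+O_\P(L^2+L),
\]
and the claim follows from Gronwall's lemma.

By \eqref{eq:count}, the vector $(\langle\chi_0,\bar\eta_t\rangle,\langle\varphi_1,\bar\eta_t\rangle,\dots,\langle\varphi_k,\bar\eta_t\rangle)$ is the Gaussian limit of the centered and rescaled counts $(n_0,\dots,n_k)$. Its law does not depend on $\lambda$. It is nondegenerate, because all $k+2$ sets $\mathsf C_j$ have positive mass. Also $\Gamma=\lambda^2\mu_0(\{0\})I_k$. Hence every $C^1$ functional with differentials $\varphi_1,\dots,\varphi_k$ at $\bar\mu_t$ is regular, with the same $\tau>0$.

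\textit{First step - Proof of (i).} The variable $\zeta:=\langle\chi_0,\eta^N_t\rangle$ has a nondegenerate Gaussian limit. Choose $K\ge1$ such that, for large $N$, with probability at least $1-\epsilon$, \eqref{eq:count} holds together with
\[
|V_T|\le KL\qquad\text{and}\qquad\zeta\in J:=\{v\in\R:1/K\le|v|\le K\}.
\]
We work on this event. Write $[v]^p:=|v|^{p-1}v$. For $p\in[1,2]$ and $v,v'\in J$,
\begin{equation}\label{eq:bilip}
|v-v'|/K\le\big|[v]^p-[v']^p\big|\le2K|v-v'| .
\end{equation}
Let $\lambda:=\epsilon/(16K^4)$ and $p_j:=2-2(j-1)(\beta-1)$, which lies in $(1,2]$ for $j\le k$. Define
\[
\Phi_j(\mu):=\langle\varphi_j,\mu\rangle+\frac1{8K^2}\big[Q(\mu)-Q(\bar\mu_t)\big]^{p_j}.
\]
This functional is $C^1$, with differential $\varphi_j$ at $\bar\mu_t$. Since $N^{1-p_j/2}=L^{1-j}$, the value $v=\zeta$ satisfies
\begin{equation}\label{eq:compat}
\dist\Big(N\Phi_j(\mu^N_t)-\frac{L^{1-j}}{8K^2}[v]^{p_j},\ \Z\Big)\le\lambda KL\qquad\text{for }1\le j\le k .
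\end{equation}
Let $\zeta'$ be the smallest $v\in J$ satisfying \eqref{eq:compat}. It is a Borel function of $\Phi(\mu^N_t)$. The numbers
\[
D_j:=\frac{L^{1-j}}{8K^2}\big([\zeta]^{p_j}-[\zeta']^{p_j}\big)
\]
lie within $2\lambda KL$ of $\Z$. Suppose that $|\zeta-\zeta'|\le2KL^{j-1}$, which is true for $j=1$. Then $|D_j|\le1/2$ by \eqref{eq:bilip}, and hence $|D_j|=\dist(D_j,\Z)\le2\lambda KL$. Using \eqref{eq:bilip} again,
\[
|\zeta-\zeta'|\le16\lambda K^4L^j=\epsilon L^j\le2KL^j .
\]
By induction, $|\zeta-\zeta'|\le\epsilon L^k$. The rule $Q(\bar\mu_t)+\zeta'/\sqrt N$ thus has error at most $\epsilon N^{-\rho}$.

\textit{Second step - Proof of (ii).} There exist $\theta\in\R^k$ and $c_\theta>0$ such that $\max_j\dist(n\theta_j,\Z)\ge c_\theta n^{-1/k}$ for all integers $n\ge1$. This is Perron's theorem on badly approximable vectors, see the book by W.Schmidt~\cite[Chapter~II]{Schmidt}. Take $\lambda=1$ and $\Phi_j:=\langle\varphi_j+\theta_j\chi_0,\cdot\rangle$. By the preliminary step, $\Phi$ is regular and $\tau>0$. With probability tending to one, the integer $n=n_0$ satisfies
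\[
|n-N\mu_0(\mathsf C_0)|\le\sqrt N\log N,\qquad\max_j\dist\big(N\Phi_j(\mu^N_t)-n\theta_j,\Z\big)\le L\log N .
\]
Two distinct solutions would give $c_\theta(2\sqrt N\log N)^{-1/k}\le2L\log N$. This is false for large $N$, since $\beta-1>\frac1{2k}$. So the observation determines $Q(\mu^N_t)=n_0/N$.

\textit{Third step - Proof of (iii).} Take $\lambda=1$ and $2<p<2\beta$. Let $R$ be given by Lemma~\ref{lem:code} for $\ell:=\langle\varphi_1,\cdot\rangle$, and set $\Phi(\mu):=\ell(\mu)+R(\mu-\bar\mu_t)$. This scalar functional is regular and of class $C^2$. With $R_N:=R(\mu^N_t-\bar\mu_t)$, we have
\[
N\Phi(\mu^N_t)=n_1+NR_N+O_\P(L),\qquad NR_N=O_\P(N^{1-p/2})=o_\P(1).
\]
Hence $n_1$ is the integer nearest to $N\Phi(\mu^N_t)$ with probability tending to one. The observation therefore determines $N^{p/2}R_N$ up to $O_\P(N^{p/2-\beta})=o_\P(1)$. It also determines $Y_N=\ell(\eta^N_t)+o_\P(1)$. Lemma~\ref{lem:code} gives \eqref{eq:complete}.
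\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
For (i), let $\ell:=D\Phi(\bar\mu_t)$, and let $R$ be given by Lemma~\ref{lem:code} with $p=3$. Choose an odd nondecreasing function $\vartheta$, smooth away from $0$, such that $\vartheta(v)=1/j$ whenever $j\le1/v\le j+1-1/j$ for an integer $j\ge2$. Then $\vartheta(v)=v+O(v^2)$ near $0$. So
\[
\tilde\Phi(\bar\mu_t+h):=\vartheta(\ell(h))+R(h)
\]
is everywhere Fr\'echet differentiable, with differential $\ell$ at $\bar\mu_t$.

The complement of the plateaus of $\vartheta$ has Lebesgue density zero at the origin. By Theorem~\ref{thm:cond}, applied to the regular functional $\ell$, the variable $\ell(\eta^N_t)$ converges in total variation to a nondegenerate Gaussian. Hence $\ell(\mu^N_t-\bar\mu_t)$ lies on a plateau with probability tending to one. On the plateau of height $\pm1/j$ we have $|R|\le j^{-3}$, which for $j\ge3$ is less than half the distance to any other height. So the observation determines $R(\mu^N_t-\bar\mu_t)$ exactly. It determines $\ell(\eta^N_t)$ up to $o_\P(1)$, and Lemma~\ref{lem:code} applies.

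For (ii), split $\supp\mu_0$ into two disjoint nonempty compact sets. Choose $\chi\in C^\infty_c$ equal to $1$ and $0$ near their respective images under $X_t$. With $\ell:=\langle\chi,\cdot\rangle$, the number $N\ell(\mu^N_t)$ equals a nondegenerate binomial count with probability tending to one. The third step of the preceding proof then applies with $p=3$ and without the term $O_\P(L)$.
\end{proof}

\appendix

\section{Auxiliary probabilistic results}\label{app}

\subsection{Total variation estimates}

Assertion (b) below is an elementary case of results by D.Aleksandrova, V.Bogachev \& A.Pilipenko~\cite{ABP}. Assertion (c) is Prokhorov's theorem, which we quote from \cite[Theorem~2.2]{BC}.

\begin{lemma}\label{lem:tv}
\begin{enumerate}[label=(\alph*)]
\item If $E:\R^k\to\R^k$ is $\epsilon$-Lipschitz and $E(0)=0$, then $\tv(Z+E(Z),Z)\le C_k\epsilon$.
\item Let $G$ have a density on an open set $O\subset\R^D$, and let $\mathsf U^n\to\mathsf U$ in $C^1(O,\R^k)$. Then
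\[
\limsup_n\tv(\mathsf U^n(G),\mathsf U(G))\le\P(\operatorname{rk}D\mathsf U(G)<k).
\]
The law of $\mathsf U(G)$ on the event $\{\operatorname{rk}D\mathsf U(G)=k\}$ is absolutely continuous.
\item Consider i.i.d.\ square integrable vectors in $\R^k$, one of whose partial sums has a nonzero absolutely continuous component. Then the standardized sums converge to $\mathcal N(0,I_k)$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), we may assume $\epsilon\le1/4$. Then $H:=\mathrm{Id}+E$ is a bi-Lipschitz bijection of $\R^k$. If $\phi$ is the Gaussian density, a change of variables gives
\[
2\tv(H(Z),Z)=\int\big|\phi(H(v))\,|\det DH(v)|-\phi(v)\big|\,\di v .
\]
We conclude since $|\det DH-1|\le C\epsilon$ a.e.\ and $|\phi(H(v))-\phi(v)|\le C\epsilon|v|^2e^{-|v|^2/4}$.

In (b), restrict the density to the open set where $D\mathsf U$ has rank $k$. By approximation in $L^1$ and a partition of unity, we reduce to a continuous density with compact support in a small ball. We choose the ball so that $\mathsf U$, completed by $D-k$ of the coordinates, has a differential close to a fixed invertible matrix. The completed maps, for $\mathsf U$ and for $\mathsf U^n$ with $n$ large, are then diffeomorphisms onto their images. By the change of variables formula, the image measures have densities that converge pointwise, hence in $L^1$ by Scheff\'e's lemma. It remains to project onto the first $k$ coordinates.
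\end{proof}

\subsection{Encoding the fluctuation in a small remainder}

\begin{lemma}\label{lem:code}
Let $\ell\in\HH'$ satisfy $\Var\ell(\bar\eta_t)>0$, and let $p>2$. There is $R\in C^2(\HH,\R)$ with $|R(h)|\le|\ell(h)|^p$ and the following property. For all random vectors
\[
\xi_N=\big(\ell(\eta^N_t),\ N^{p/2}R(\mu^N_t-\bar\mu_t)\big)+o_\P(1),
\]
there are continuous maps $F_N:\R^2\to\HH$ such that $\|F_N(\xi_N)-\eta^N_t\|\to0$ in probability.
\end{lemma}

\begin{proof}
Almost surely $\ell(\bar\eta_t)\ne0$. Let $\bar e:=\bar\eta_t/\|\bar\eta_t\|$, and fix a Borel injection $\iota:\HH\to[0,1]$. Smooth functions of finitely many coordinates, with bounded derivatives, are dense in $L^1$ of the law of $\bar e$. So there are such functions $\iota_n:\HH\to[0,1]$, $n\ge0$, with $\iota_n(\bar e)\to\iota(\bar e)$ almost surely. Convex combinations of consecutive terms give a family $(\iota_s)_{s\ge0}$, smooth in $s$, with the same limit as $s\to\infty$. Let $D(s)\ge1$ be a nondecreasing bound for the derivatives of order at most two of $(s',e)\mapsto\iota_{s'}(e)$ on $[0,s]\times\HH$.

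Take a Skorokhod representation on which $\eta^N_t\to\bar\eta_t$ almost surely, and set $e_N:=\eta^N_t/\|\eta^N_t\|$, with $e_N:=0$ if $\eta^N_t=0$. There is a deterministic sequence $d_N\downarrow0$ with $\P(\|e_N-\bar e\|>d_N)\to0$. Choose a smooth nondecreasing unbounded function $s:\R\to[0,\infty)$, with bounded first and second derivatives, that grows so slowly that
\[
D(s(v))\le v\ \text{ for large }v,\qquad D(s(\log N))\,d_N\to0 .
\]
A sum of sufficiently sparse translates of a smooth unit step has these properties. Define $R(0):=0$ and
\[
R(h):=|\ell(h)|^p\ \iota_{s(-\log\|h\|)}\big(h/\|h\|\big).
\]
This function is $C^2$ away from $0$. Near $0$, its derivative of order $j\le2$ is $O(\|h\|^{p-j}\log(1/\|h\|))$. Since $p>2$, it is $C^2$ on $\HH$.

We have $N^{p/2}R(\mu^N_t-\bar\mu_t)=|\ell(\eta^N_t)|^p\iota_{s_N}(e_N)$, where $s_N:=s\big(\log(\sqrt N/\|\eta^N_t\|)\big)$. Almost surely, $s_N\to\infty$ and $s_N\le s(\log N)$ for large $N$. Hence $\iota_{s_N}(\bar e)\to\iota(\bar e)$ almost surely, and $|\iota_{s_N}(e_N)-\iota_{s_N}(\bar e)|\le D(s(\log N))d_N$ with probability tending to one. Back on the original probability space, this shows that
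\[
(\xi_N,\eta^N_t)\xrightarrow[N\to\infty]{\mathscr L}(\xi,\bar\eta_t),\qquad\xi:=\big(\ell(\bar\eta_t),\ |\ell(\bar\eta_t)|^p\iota(\bar e)\big).
\]
By the Lusin--Souslin theorem, $\iota$ has a Borel left inverse. So $\bar e$, and then $\bar\eta_t=\bar e\,\ell(\bar\eta_t)/\ell(\bar e)$, are Borel functions of $\xi$. For every $\epsilon>0$ there is therefore a continuous $F:\R^2\to\HH$ with $\E[1\wedge\|F(\xi)-\bar\eta_t\|]<\epsilon$. The same inequality holds for $(\xi_N,\eta^N_t)$ when $N$ is large, and a diagonal argument concludes the proof.
\end{proof}

\end{document}
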